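# Converse Estimates for the Scalar Reduction of Vector Delay Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinsky bounded the solution norms of a vector nonlinear delay system by the solutions of a scalar delay equation. We pass to a scalar integral equation whose solutions are no larger, and prove converse estimates for it. Let the linear part be any continuous $n\times n$ matrix $A(t)$, and let the nonlinearity have a nondecreasing majorant $L$. For every $\theta<1/(2n)$ we construct one system, made of $n$ coupled copies of the linear part, whose solution norm stays at all times above the scalar solution computed with the history, majorant and input multiplied by $\theta$. Fewer copies do not suffice, and $2n$ cannot be replaced by a number below $2n-3$. For majorants of order greater than one, stability of the scalar equation is therefore necessary and sufficient for stability of the family of coupled systems. In the original dimension we prove a converse for bounded $A$ and convex $L$, with a different constant and an arbitrarily small shift of $A$.

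**Keywords.** Nonlinear delay systems, Variable coefficients, Converse comparison principle, Boundedness and stability radii, Matrix Hardy inequality.

## 1. Introduction

A scalar comparison equation reduces the boundedness and stability analysis of a vector system to the study of one function. If that function is large, however, the cause may lie either in the system or in the reduction. This paper bounds the loss caused by the reduction.

Pinsky [1, Theorem 1] considered systems with linear part $A(t)$, input $F$, and a delayed nonlinearity majorized in norm by $L$. He bounded their solution norms by the solution of

$$\dot Y=p(t)Y+c(t)\big(L(t,Y(t),Y(t-h_1(t)),\dots,Y(t-h_m(t)))+|F(t)|\big).\tag{1.1}$$

Here $p=\frac{d}{dt}\ln\|w\|$, $c=\|w\|\|w^{-1}\|$, and $w$ is the fundamental matrix of $\dot x=A(t)x$ with $w(t_0)=I$. The coefficient $c$ can grow exponentially even for constant diagonal $A$. Its growth and the conservatism of the norm inequalities are listed as remaining limitations in [3].

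The growth of $c$ is avoided in [2] by working in the eigenbasis of an averaged matrix. That paper also gives lower bounds, but these hold for all systems under consideration and do not show that the upper bound is approached. The successive approximations of [4] sharpen the estimates by using the nonlinearity and history themselves, in addition to their majorants.

Integral majorants built from the norm of the Cauchy matrix are classical [5]. Converse results are known for characteristic exponents of ordinary differential equations, notably Vinograd's criterion for stability in the first approximation [6] and Millionshchikov's attainability theorem [7]. For constant coefficients, the peak gain of a strictly proper stable scalar transfer function of order $n$ is at most $2n$ times its $L^2$ gain [8], [9]. Hardy inequalities with matrix weights were recently characterized in [10].

Our main result, Theorem 1, makes the comparison theorem of [1] two-sided. Its upper bound is elementary and never exceeds the solution of (1.1). The new part is the lower bound, which holds along a single solution at all times, with a constant depending only on $n$. It uses the linear part $\operatorname{diag}(A,\dots,A)$. This matrix has the same $p$, $c$, logarithmic norm and Cauchy matrix norm as $A$, so the lower bound limits every estimate based only on those quantities. Theorem 3 gives a converse without additional copies under further assumptions.

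Section 2 contains the notation and preliminary lemmas. Section 3 proves the main theorem, and Section 4 applies it to robust stability. Section 5 treats the original dimension. Section 6 tests the accuracy of the estimates, and Section 7 concludes.

## 2. Notation, Mathematical Preliminaries, and Governing Equations

**2.1. Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the induced matrix norm. The standard basis vectors are $e_i$, and $a_+=\max\{a,0\}$. The matrix $A(t)\in\mathbb R^{n\times n}$ is continuous on $[0,\infty)$, $W(t,s)$ is its Cauchy matrix, and $t_0\ge0$.

**2.2. Preliminaries.** The first lemma is a discrete Hardy inequality with matrix weights; compare [10], where the operator with the norm kernel also appears. We claim no novelty for it and include a proof to fix the constant. The proof adapts the Hankel operator argument of [8], [9].

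**Lemma 1.** Let $C_i,B_j\in\mathbb R^{n\times n}$, $0\le i,j\le N$. Let $K$ have blocks $K_{ij}=C_iB_j$ for $j\le i$ and $K_{ij}=0$ otherwise. Then the scalar matrix $\hat K=(\|K_{ij}\|)$ satisfies $\|\hat K\|\le2n\|K\|$.

**Proof.** It suffices to bound $v^T\hat Ku$ for unit vectors $u,v$ with positive entries. Divide $[0,1)$ into consecutive half-open intervals $J_j$ of lengths $u_j^2$, and also into such intervals $I_i$ of lengths $v_i^2$. Put $Q=\|K_{ij}\|/(u_jv_i)$ on $J_j\times I_i$ and $Q=0$ outside the unit square. Then

$$v^T\hat Ku=\int_0^2\!\int Q(\alpha,\sigma-\alpha)\,d\alpha\,d\sigma .$$

Fix $\sigma$. Along the line of integration, $j$ is nondecreasing in $\alpha$ and $i$ is nonincreasing. Suppose the line meets a cell with $j\le i$, and let $l$ be the largest $j$ among those cells. Then all of them satisfy $j\le l\le i$.

The submatrix $(K_{ij})_{j\le l\le i}$ has rank at most $n$ and norm at most $\|K\|$. Its singular value decomposition gives unit block vectors $p^\nu,q^\nu$ such that

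$$\|K_{ij}\|\le\|K\|\sum_{\nu=1}^n|p_i^\nu||q_j^\nu|,\qquad j\le l\le i.$$

The step functions equal to $|p_i^\nu|/v_i$ on $I_i$, $i\ge l$, and to $|q_j^\nu|/u_j$ on $J_j$, $j\le l$, have unit $L^2$ norms. By the Cauchy–Schwarz inequality, the inner integral is at most $n\|K\|$. □

Next we obtain one input that makes all outputs large. The use of copies to convexify such a problem is familiar from the theory of the structured singular value [11].

**Lemma 2.** In Lemma 1, assume that $G_i:=\sum_j\|K_{ij}\|>0$ for all $i$, and let $0<\theta<1/(2n)$. Then there are matrices $U_j$, with $n$ rows and a common number of columns, such that $|U_j|<1$ for all $j$ and $|\sum_jK_{ij}U_j|>\theta G_i$ for all $i$.

**Proof.** It suffices to find a positive semidefinite $Z$ for which all the numbers

$$\operatorname{tr}(KZK^T)_{ii}-\theta^2G_i^2,\qquad 1-\operatorname{tr}Z_{jj}$$

are positive, where subscripts denote blocks. We then take for $U_j$ the block rows of $Z^{1/2}$.

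If there is no such $Z$, these tuples form a convex set disjoint from the open positive orthant. Separation gives $\mu_i,\lambda_j\ge0$, not all zero, with

$$\sum_i\mu_i\big(\operatorname{tr}(KZK^T)_{ii}-\theta^2G_i^2\big)+\sum_j\lambda_j(1-\operatorname{tr}Z_{jj})\le0,\qquad \forall Z\succeq0.$$

Taking $Z=0$ gives $\sum\lambda_j\le\theta^2\sum\mu_iG_i^2$. In particular, $\sum\mu_iG_i^2>0$. Taking $Z=s\xi\xi^T$ and letting $s\to\infty$ gives

$$\sum_i\mu_i|(K\xi)_i|^2\le\sum_j\lambda_j|\xi_j|^2 .$$

Hence, for $\varepsilon>0$, the matrix with blocks $\sqrt{\mu_i}K_{ij}/\sqrt{\lambda_j+\varepsilon}$ is a contraction of the form required in Lemma 1. Apply the matrix of its block norms to the vector $(\sqrt{\lambda_j+\varepsilon})$ and let $\varepsilon\to0$. We obtain

$$\sum\mu_iG_i^2\le4n^2\sum\lambda_j\le4n^2\theta^2\sum\mu_iG_i^2,$$

a contradiction. □

**2.3. Underlying Equation and Definitions.** We study

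$$\dot x=A(t)x+f\big(t,x(t),x(t-h_1(t)),\dots,x(t-h_m(t))\big)+F(t),\qquad x=\varphi\ \text{ on }[t_0-\bar h,t_0],\tag{2.1}$$

where $x(t)\in\mathbb R^{n\times k}$. For $k=1$ this is the system of [1]. For general $k$ it is again a system of that type, in dimension $nk$ and with linear part $\operatorname{diag}(A,\dots,A)$. Its auxiliary equation (1.1) does not depend on $k$.

Throughout, the delays are continuous and $0<\underline h\le h_i(t)\le\bar h$. The *data* $D=(\phi,L,b)$ are continuous nonnegative functions. The function $L(t,\zeta_0,\dots,\zeta_m)$ is nondecreasing in each $\zeta_i$ and locally Lipschitz in $\zeta_0$, and $L(t,0)=0$. Monotonicity is not listed in [1, Theorem 1], but it cannot be omitted there either; see the Appendix. We abbreviate

$$L[v](t)=L\big(t,v(t),v(t-h_1(t)),\dots,v(t-h_m(t))\big).$$

The family $\mathcal S_k$ consists of the systems (2.1) on intervals $[t_0,T)$, $T\le\infty$, in which $f$ and $F$ are continuous, $f$ is locally Lipschitz in $\chi_0$, and

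$$|f(t,\chi_0,\dots,\chi_m)|\le L(t,|\chi_0|,\dots,|\chi_m|),\qquad|F(t)|\le b(t).$$

The *worst-case norm* $V_k(t;D)\in[0,\infty]$ is the supremum of $|x(t)|$ over their solutions that exist up to time $t$ and have continuous histories with $|\varphi|\le\phi$.

Call a continuous function $x:[t_0-\bar h,T]\to\mathbb R^{n\times k}$ *admissible* if $|x|\le\phi$ up to time $t_0$, and afterwards $x$ is piecewise $C^1$ with $|\dot x-Ax|\le L[|x|]+b$.

**Lemma 3.** Every admissible $x$ satisfies $|x(T)|\le V_k(T;D)$. If $V_k$ is unbounded on $[t_0,T]$, then $V_k(T;D)=\infty$.

**Proof.** Write $\dot x-Ax=(L[|x|]+b)u$ with $u$ measurable and $|u|\le1$. Choose continuous $u_\nu\to u$ in $L^1$ with $|u_\nu|\le1$. Let $x_\nu$ solve (2.1) with the history of $x$, $f=L(t,|\chi_0|,\dots,|\chi_m|)u_\nu(t)$ and $F=bu_\nu$.

Suppose that $x_\nu\to x$ uniformly up to time $s$. On the next step of length $\underline h$, as long as $|x_\nu-x|\le1$, we have

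$$|x_\nu-x|(t)\le o(1)+\mathrm{const}\int_s^t|x_\nu-x|.$$

By Gronwall's inequality and induction, $x_\nu$ exists up to $T$ for large $\nu$, and $x_\nu(T)\to x(T)$.

For the second claim, continue a solution from time $s$ by the equation $\dot x=Ax$. The result is admissible, so $V_k(s;D)\le\|W(s,T)\|V_k(T;D)$. □

**Definition 1.** Let $u(t,t_0,\delta)$ be either the worst-case norm or the solution of a scalar auxiliary equation, for $\phi\equiv\delta$ and $b=0$. The family, or the equation, is called:

1. *stable* if $\sup_{t\ge t_0}u\to0$ as $\delta\to0$;
2. *asymptotically stable* if, in addition, $u\to0$ as $t-t_0\to\infty$ for some $\delta>0$;
3. *exponentially stable* if $u\le c_1\delta e^{-c_2(t-t_0)}$ for all small $\delta$, with $c_1,c_2>0$.

The *uniform* versions require these limits and constants to be uniform in $t_0$. The *boundedness radius* is the supremum of those $\delta$ for which $u$ is bounded in $t$. The *attraction radius* also requires $u\to0$.

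## 3. Scalar Delay Auxiliary Equations

Write (2.1) by variation of parameters and take the inner product with a unit matrix $\Xi\in\mathbb R^{n\times k}$. This leads to the operators

$$\mathcal K_k[r,g](t)=\max_{|\Xi|=1}\Big\{r|W(t,t_0)^T\Xi|+\int_{t_0}^t|W(t,s)^T\Xi|\,g(s)\,ds\Big\},$$

$$\mathcal K[r,g](t)=r\|W(t,t_0)\|+\int_{t_0}^t\|W(t,s)\|\,g(s)\,ds,$$

defined for $r,g\ge0$. The expression in braces is the usual support function of a reachable set [12]. Clearly $\mathcal K_1\le\mathcal K_k\le\mathcal K$. Our auxiliary equations are

$$y_k=\mathcal K_k\big[\phi(t_0),L[y_k]+b\big],\tag{3.1}$$

$$y=\mathcal K\big[\phi(t_0),L[y]+b\big],\tag{3.2}$$

both with history $\phi$.

On each step of length $\underline h$ the delayed arguments are known. The contraction principle therefore gives unique maximal continuous solutions $y_k(t;D)$ and $y(t;D)$. A solution with a finite interval of existence is unbounded on it, and we set it equal to $+\infty$ afterwards.

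A *subsolution* is a continuous nonnegative function that satisfies the equation and the history condition with $\le$ in place of equality. A *supersolution* satisfies them with $\ge$.

**Lemma 4.** For either equation, a subsolution $v$ and a supersolution $\bar v$ satisfy $v\le\bar v$ on their common interval.

**Proof.** Suppose that $v\le\bar v$ up to time $s\ge t_0$. On the next step, monotonicity of $L$ and its Lipschitz property give $(v-\bar v)_+(t)\le\mathrm{const}\int_s^t(v-\bar v)_+$. Apply Gronwall's inequality and induction. □

An input that maximizes $|x(t)|$ generally depends on $t$. Delayed feedback requires one input that is nearly optimal at all times. The next lemma provides it.

**Lemma 5.** Let $r>0$ and $0<\theta<1/(2n)$, and let $g\ge0$ be continuous on $[t_0,T)$, $T\le\infty$. There are $X_0\in\mathbb R^{n\times n}$ with $|X_0|=r$ and a continuous $U:[t_0,T)\to\mathbb R^{n\times n}$ with $|U|\le1$ such that the solution of

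$$\dot X=AX+gU,\qquad X(t_0)=X_0,\tag{3.3}$$

satisfies $|X(t)|\ge\theta\,\mathcal K[r,g](t)$ for all $t\in[t_0,T)$.

**Proof.** Fix $\theta'$ with $\theta<\theta'<1/(2n)$.

*Step 1: a finite grid.* Let $s_j=t_0+j2^{-\nu}$, $0\le j\le N_\nu$, where $s_{N_\nu}<T$ and $s_{N_\nu}\to T$ as $\nu\to\infty$. Apply Lemma 2 with $\theta'$ and

$$C_i=W(s_i,t_0),\qquad B_0=rI,\qquad B_j=\int_{s_{j-1}}^{s_j}W(t_0,s)g(s)\,ds .$$

Append $n$ zero columns to $U_j$ and put $\tilde U=[U_j,\,0]$ on $(s_{j-1},s_j]$. Since $|U_0|<1$, there is $\delta>0$ for which $[rU_0,\,\delta I]$ has norm $r$. Let $P$ solve $\dot P=AP+g\tilde U$ with this initial value. Then

$$P(s_i)=\Big[\sum_jK_{ij}U_j,\ \delta W(s_i,t_0)\Big],\qquad|P(s_i)|>\theta'G_i .$$

The appended columns make $\Sigma=PP^T$ positive definite at all times.

*Step 2: reduction to $n$ columns.* Put $M=\tilde UP^T\Sigma^{-1}$, and let $X^\nu$ solve

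$$\dot X^\nu=(A+gM)X^\nu,\qquad X^\nu(t_0)=\Sigma(t_0)^{1/2}.$$

Both $\Sigma$ and $X^\nu(X^\nu)^T$ solve $\dot Z=(A+gM)Z+Z(A+gM)^T$ with the same initial value. They therefore coincide, and $|X^\nu|=|P|$. The input $U^\nu=MX^\nu$ satisfies

$$|U^\nu|^2=\operatorname{tr}\big(\tilde UP^T\Sigma^{-1}P\tilde U^T\big)\le|\tilde U|^2\le1,$$

because $P^T\Sigma^{-1}P$ is an orthogonal projection.

*Step 3: passage to the limit.* Extend $U^\nu$ by zero to $[t_0,T)$. Along a subsequence, $X^\nu(t_0)\to X_0$ and $U^\nu\to U$ weak-$*$ in $L^\infty$, with $|X_0|=r$ and $|U|\le1$ almost everywhere. By variation of parameters, $X^\nu(t)$ converges for each $t$ to the solution $X(t)$ of (3.3).

If $t-t_0$ is a dyadic rational, then $t$ is a grid point $s_i$ for all large $\nu$. By uniform continuity of the integrand,

$$G_i=r\|W(t,t_0)\|+\sum_{j=1}^i\Big\|\int_{s_{j-1}}^{s_j}W(t,s)g(s)\,ds\Big\|\longrightarrow\mathcal K[r,g](t).$$

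Thus $|X|\ge\theta'\mathcal K[r,g]$ at these points, and by continuity everywhere.

*Step 4: continuity of the input.* Approximating $U$ on consecutive compact intervals, with summable errors, by continuous functions vanishing at the endpoints, we find a continuous $U'$ with $|U'|\le1$ and

$$\int_{t_0}^T\|W(t_0,s)\|\,g(s)\,|U'(s)-U(s)|\,ds\le(\theta'-\theta)r .$$

Replacing $U$ by $U'$ changes $X(t)$ by at most $(\theta'-\theta)r\|W(t,t_0)\|\le(\theta'-\theta)\mathcal K[r,g](t)$. □

We can now state the main result.

**Theorem 1.** Let $A$ be continuous, and let the delays and $D=(\phi,L,b)$ satisfy the conditions of Section 2.3.

**(a)** For every $k\ge1$ and $t\ge t_0$,

$$V_k(t;D)\le y_k(t;D)\le y(t;D).$$

Moreover, $y(t;D)\le Y(t)$ wherever the solution $Y$ of (1.1) with history $\phi$ and $|F|=b$ exists.

**(b)** Let $k\ge n$, $\phi(t_0)>0$ and $0<\theta<1/(2n)$. There are one system in $\mathcal S_k$ and one history with $|\varphi|=\phi$ whose solution satisfies $|x(t)|\ge y(t;\theta D)$ on the entire interval of existence of $y(\cdot\,;\theta D)$. Consequently,

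$$y(t;\theta D)\le V_k(t;D)\le y(t;D),\qquad\forall t\ge t_0.\tag{3.4}$$

**Proof.** (a) By the derivation of $\mathcal K_k$, the norm of a solution of (2.1) is a subsolution of (3.1). In turn, $y_k$ is a subsolution of (3.2). The integral form of (1.1) is

$$Y(t)=\|w(t)\|\Big(\phi(t_0)+\int_{t_0}^t\|w^{-1}(s)\|\,(L[Y]+b)(s)\,ds\Big).$$

Since $\|W(t,s)\|\le\|w(t)\|\|w^{-1}(s)\|$, the function $Y$ is a supersolution of (3.2). Lemma 4 gives all three inequalities.

(b) By appending zero columns we may assume that $k=n$. Let $z=y(\cdot\,;\theta D)$ exist on $[t_0,T)$, and put $r=\phi(t_0)$ and $g=L[z]+b$. Then $z=\theta\mathcal K[r,g]$. Take $X_0$, $U$ and $X$ from Lemma 5 and define

$$\varphi(t)=\phi(t)X_0/r,\qquad F(t)=b(t)U(t),$$

$$f(t,\chi_0,\dots,\chi_m)=\min\big\{L(t,|\chi_0|,\dots,|\chi_m|),\,L[z](t)\big\}\,U(t).$$

This system belongs to $\mathcal S_n$. Extend $X$ by the history $\varphi$. Then $|X|\ge z$ on $[t_0-\bar h,T)$, so along $X$ the minimum equals $L[z]$. Hence $f+F=gU$ along $X$, and $X$ solves (2.1). This proves (3.4) for $t<T$. If $T<\infty$, Lemma 3 gives $V_k(t;D)=\infty$ for $t\ge T$. □

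The factor $\theta$ can be removed from the majorant when it has order $q>1$, that is, when

$$L(t,\lambda\zeta)\ge\lambda^qL(t,\zeta),\qquad\forall\lambda\ge1.\tag{3.5}$$

This holds with $q=2$ for every polynomial in $\zeta$ with nonnegative time-dependent coefficients and no constant or linear terms.

**Theorem 2.** Assume in addition that (3.5) holds, $k\ge n$ and $\phi(t_0)>0$. Then, for every $C>(2n)^{q/(q-1)}$,

$$y(t;\phi/C,L,b/C)\le V_k(t;\phi,L,b)\le y(t;\phi,L,b),\qquad\forall t\ge t_0 .$$

In particular, $\mathcal S_k$ has any one of the stability properties of Definition 1 if and only if (3.2) has it. The boundedness radii, and likewise the attraction radii, $R$ of $\mathcal S_k$ and $\varrho$ of (3.2) satisfy

$$\varrho\le R\le(2n)^{q/(q-1)}\varrho .$$

**Proof.** For any $C\ge1$, put $\lambda=C^{1/q}$ and $\theta=\lambda/C$, so that $\theta\lambda^q=\lambda$. Let $v=y(\cdot\,;\phi/C,L,b/C)$. By (3.5), $\lambda L[v]\le\theta L[\lambda v]$. Thus $\lambda v$ is a subsolution of (3.2) for the data $\theta D$, and

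$$y(t;\phi/C,L,b/C)\le y(t;\theta D),\qquad \theta=C^{-(q-1)/q}.\tag{3.6}$$

For the stated values of $C$ we have $\theta<1/(2n)$, so (3.4) applies. The remaining claims follow because $C$ is independent of $t$, $t_0$ and $\phi$. □

No boundedness, periodicity or regularity assumption on $A$, beyond continuity, is needed in Theorems 1 and 2.

## 4. A Two-Sided Robust Stability Criterion

For majorants that may contain linear terms, Theorem 1 locates the stability margin. Fix a stability property from Definition 1. Let $\gamma_k$ be the supremum of those $\gamma>0$ for which $\mathcal S_k$ with majorant $\gamma L$ has this property, with $\sup\emptyset=0$. Define $\gamma_*$ in the same way for (3.2).

**Corollary 1.** Under the conditions of Section 2.3, $\gamma_*\le\gamma_k\le2n\gamma_*$ for every $k\ge n$.

**Proof.** By (3.4), $y(t;\theta\delta,\theta\gamma L,0)\le V_k(t;\delta,\gamma L,0)\le y(t;\delta,\gamma L,0)$. Hence $\theta\gamma_k\le\gamma_*\le\gamma_k$. Let $\theta\to1/(2n)$. □

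## 5. A Converse Estimate in the Original Dimension

For $k=1$, inequality (3.4) can fail for any prescribed $\theta$, as Proposition 3 will show. We recover it after a small shift of $A$. The construction is a randomized form of the idea of turning solutions toward growing directions [7]. Let $y^{(\varepsilon)}$ denote the solution of (3.2) with $A-\varepsilon I$ in place of $A$.

**Theorem 3.** In addition to the conditions of Section 2.3, assume that $\|A(t)\|\le a$ with $a>0$ and that $L$ is convex in $\zeta$. For $\varepsilon>0$ put

$$\tau=\min\Big\{\underline h,\frac{\ln2}{a}\Big\},\qquad\theta_\varepsilon=\frac{1}{128n\,(3+1/(\varepsilon\tau))}.$$

Then $y^{(\varepsilon)}(t;\theta_\varepsilon D)\le V_1(t;D)\le y(t;D)$ for all $t\ge t_0$.

**Proof.** Only the first inequality needs proof. Fix $T$ with $V_1(T;D)<\infty$. Put $s_j=t_0+j\tau$, and note that $\|W(s,s')\|\le2$ for $|s-s'|\le\tau$. Let $\omega_0,\omega_1,\dots$ be independent and uniformly distributed on $\{\pm e_1,\dots,\pm e_n\}$. By symmetry and the triangle inequality, a fixed vector $\alpha$ and matrix $M$ satisfy

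$$\mathbb E|\alpha+M\omega_j|\ge\max\{|\alpha|,\mathbb E|M\omega_j|\}\ge\max\{|\alpha|,\|M\|/n\}.\tag{5.1}$$

We construct a random admissible function with history $\phi\,\omega_0$. Suppose that it is defined up to $s_{j-1}$, and write $x(s_{j-1})=\rho_jd_j$ with $\rho_j\ge0$ and $|d_j|=1$. On $[s_{j-1},s_j]$, solve

$$2\dot G_j=L\Big(s,\frac{\rho_j+G_j}{4},|x(s-h_1(s))|,\dots,|x(s-h_m(s))|\Big)+b(s),\qquad G_j(s_{j-1})=0,$$

and set

$$x(s)=W(s,s_{j-1})\Big(\rho_jd_j+G_j(s)\,\frac{3d_j+\omega_j}{4}\Big).$$

The function $G_j$ does not depend on $\omega_j$. We have

$$(\rho_j+G_j)/4\le|x|\le2(\rho_j+G_j),\qquad |\dot x-Ax|\le2\dot G_j .$$

Consequently,

$$L[|x|/8]+b\le2\dot G_j\le L[|x|]+b,\tag{5.2}$$

and $x$ is admissible. By Lemma 3, no $G_j$ blows up by time $T$. Only finitely many realizations occur on $[t_0,T]$, so $v=\mathbb E|x|/8$ is continuous there.

Fix $t\le T$ with $t\in(s_{J-1},s_J]$. Put $s_j'=\min\{s_j,t\}$ and $\xi_j=W(t,s_j')x(s_j')$, so that $\xi_J=x(t)$. Applying (5.1) conditionally on $\omega_0,\dots,\omega_{j-1}$ gives, for $1\le j\le J$,

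$$\mathbb E|\xi_j|\ge\max\Big\{\mathbb E|\xi_{j-1}|,\ \frac{\|W(t,s_{j-1})\|}{4n}\,\mathbb EG_j(s_j')\Big\}.$$

Also, $\mathbb E|\xi_0|\ge\phi(t_0)\|W(t,t_0)\|/n$, and $\|W(t,s)\|\le2\|W(t,s_{j-1})\|$ on the $j$th step. Using (5.2) and Jensen's inequality, we find that each of the numbers

$$\phi(t_0)\|W(t,t_0)\|,\qquad\int_{s_{j-1}}^{s_j'}\|W(t,s)\|\,(L[v]+b)(s)\,ds\quad(1\le j\le J)$$

is at most $128n\,v(t)$.

Replacing $A$ by $A-\varepsilon I$ multiplies $W(t,s)$ by $e^{-\varepsilon(t-s)}$. This factor is at most $1$ in the initial term and on step $J$, and at most $e^{-\varepsilon\tau(J-1-j)}$ on step $j<J$. These bounds sum to at most $3+1/(\varepsilon\tau)$. Since also $v=\phi/8\ge\theta_\varepsilon\phi$ up to time $t_0$, the function $v$ is a supersolution of the shifted equation with data $\theta_\varepsilon D$. Lemmas 4 and 3 give

$$y^{(\varepsilon)}(T;\theta_\varepsilon D)\le v(T)\le V_1(T;D).\qquad□$$

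**Corollary 2.** Assume the conditions of Theorem 3 and (3.5), and fix a stability property from Definition 1. The infimum of those $\alpha\in\mathbb R$ for which $\mathcal S_1$ with linear part $A-\alpha I$ has this property equals the corresponding infimum for (3.2).

**Proof.** If (3.2) has the property at $\alpha$, so does $\mathcal S_1$, by Theorem 1(a). If $\mathcal S_1$ has it at $\alpha$, then (3.2) has it at $\alpha+\varepsilon$ for every $\varepsilon>0$, by Theorem 3 and (3.6). □

## 6. Examples and Accuracy of the Estimates

In this section $t_0=0$.

**6.1. Comparison with scalar differential equations.** Let $A=\operatorname{diag}(-1,-4)$, $L=\zeta_1^3$, $h_1\equiv h$, $b=0$ and $\phi\equiv\delta>0$. Equation (1.1) reads

$$\dot Y=-Y+e^{3t}Y^3(t-h).$$

Since $Y(t-h)\ge\delta e^{-t}$, we get $\liminf Y\ge\delta^3$ and then $Y\to\infty$. Thus (1.1) gives attraction radius zero. Equation (3.2) reduces to $\dot y=-y+y^3(t-h)$ and gives radius one. This is exact, since $ye_1$ is admissible.

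Other choices of $p$ and $c$ repair this example, but they cannot yield a converse with a constant depending only on $n$. To see this, take $L=0$, $b=1$, $\Omega\ge1$ and

$$A=\begin{pmatrix}-1&0&0\\0&-\Omega&\Omega^2\\0&0&-\Omega\end{pmatrix}.$$

Then $e^{-t}\le\|e^{At}\|\le e^{-t}+\Omega^2te^{-\Omega t}$ and $\|e^{A/\Omega}\|\ge\Omega/e$. In particular, $\limsup y\le2$.

Consider any bound obtained from an estimate $\|W(t,s)\|\le\alpha(t)\beta(s)$, $t\ge s$, with positive continuous $\alpha,\beta$. Equation (1.1) and logarithmic norm bounds are of this type. Such a bound is at least $\alpha(t)B(t)$, where $B(t)=\int_0^t\beta$. If $\alpha B\le M$ for large $t$, then for those $t$

$$B(t)\le M\beta(0)e^t,\qquad\dot B(t)\ge\frac{\Omega}{e\,\alpha(t+1/\Omega)}\ge\frac{\Omega}{eM}B(t).$$

Hence $M\ge\Omega/e$, which is arbitrarily large.

**6.2. Sharpness.** The first statement adapts the all-pass construction of [8].

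**Proposition 1.** Let $n\ge2$ and $\theta>1/(2n-3)$. There are a constant matrix $A$ and a majorant $L=\ell\zeta_1$, with $h_1\equiv1$, such that for $D=(1,L,0)$ every $V_k(\cdot\,;D)$ is bounded, whereas $y_1(t;\theta D)\to\infty$.

**Proof.** For $0<\epsilon<1$, let $\dot x=A_0x+e_nu$ be the cascade

$$\dot x_n=-x_n+u,\qquad\dot x_{n-j}=-\epsilon^jx_{n-j}+v_{j-1},\qquad\dot x_1=-x_1+v_{n-2},$$

where $v_0=x_n$ and $v_j=v_{j-1}-2\epsilon^jx_{n-j}$, $1\le j\le n-2$. The matrix $A_0$ is Hurwitz. The function $\eta(t)=e_1^Te^{A_0t}e_n$ has the Laplace transform

$$H(s)=\frac1{(s+1)^2}\prod_{j=1}^{n-2}\frac{s-\epsilon^j}{s+\epsilon^j},\qquad\sup_{\omega\in\mathbb R}|H(i\omega)|=1 .$$

Partial fractions give

$$\eta(t)=(c_0t+c_0')e^{-t}+\sum_{j=1}^{n-2}c_j\epsilon^je^{-\epsilon^jt},$$

where $c_0\to1$, $c_0'\to0$ and $|c_j|\to2$ for $j\ge1$ as $\epsilon\to0$. The $j$th term, $0\le j\le n-2$, has all but $o(1)$ of its $L^1$ norm on $(\epsilon^{1/2-j},\epsilon^{-1/2-j})$. These intervals are disjoint, so $\int_0^\infty|\eta|\to2n-3$. Fix $\epsilon$ with $\theta\int_0^\infty|\eta|>1$.

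Put $S=\operatorname{diag}(\kappa,1,\dots,1,1/\kappa)$ and $A=SA_0S^{-1}$. Conjugation multiplies the $(1,n)$ entry by $\kappa^2$ and all other entries by $O(\kappa)$. Hence

$$\Gamma:=\sup_\omega\|(i\omega I-A)^{-1}\|=\kappa^2+O(\kappa).$$

For large $\kappa$ we can therefore choose $\ell$ and $T_1$ with

$$\ell\Gamma<1<\Lambda:=\theta\ell\kappa^2\int_0^{T_1}|\eta| .$$

By Plancherel's theorem, every solution of a system in $\mathcal S_k$ with $|\varphi|\le1$ satisfies

$$\|x\|_{L^2(0,t)}\le\mathrm{const}+\ell\Gamma\big(1+\|x\|_{L^2(0,t)}\big).$$

Thus $x$ and $f$ are uniformly bounded in $L^2$. Variation of parameters and the Cauchy–Schwarz inequality then bound $V_k$.

Now let $z=y_1(\cdot\,;\theta D)$, which is positive and continuous. Taking $\Xi=e_1$ in (3.1) gives $z(t)\ge\Lambda\min_{[t-T_1-1,\,t-1]}z$ for $t\ge T_1$. By steps, $\inf z>0$. Then $\liminf z\ge\Lambda\liminf z$ forces $z\to\infty$. □

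Below we use the connectedness of the group of matrices with positive determinant. It implies that each such matrix is the Cauchy matrix, over a unit interval, of a continuous $A$ vanishing at both endpoints.

**Proposition 2.** For $n\ge2$ there is a continuous $A$ for which the single-solution assertion of Theorem 1(b) fails for every $k<n$ and $\theta>0$.

**Proof.** Take $D=(1,0,0)$ and a sequence $\xi_j$ dense in the unit sphere. Choose $A$ with $W(j,0)=I+j\xi_j\xi_j^T$. If $x(0)\in\mathbb R^{n\times k}$ and $k<n$, some unit vector $\xi$ satisfies $\xi^Tx(0)=0$. Along a subsequence $\xi_j\to\xi$ we have $|x(j)|=o(j)$, while $y(j;\theta D)=\theta(1+j)$. □

For $k=1$ the converse fails even if the system may depend on the observation time. The example encodes the tribes function of Ben-Or and Linial [13], whose large Fourier coefficient sums are also known in the study of branching programs [14].

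**Proposition 3.** Let $n=3$ and $\theta>0$. There are a continuous $A$ with $\|A\|\le1$, data $D=(1,\ell(t)\zeta_0,0)$ and a time $T$ such that $V_1(T;D)<y_1(T;\theta D)$.

**Proof.** Choose an integer $d>e/\theta^2$, and put $N=d2^d$ and $T=2N+1$. Define $M_0x=(x_3,x_3,0)^T$ and, for $1\le j\le N$,

$$M_jx=\begin{cases}\big(\tfrac12(x_1+x_3),\,x_2,\,0\big)^T,&d\nmid j,\\[2pt]\big(x_2-\tfrac12(x_1+x_3)\big)(1,1,0)^T,&d\mid j.\end{cases}$$

Direct multiplication gives

$$\Pi(\sigma):=e_1^TM_N(I+\sigma_Ne_3e_1^T)M_{N-1}\cdots(I+\sigma_1e_3e_1^T)M_0e_3=\prod_{l=0}^{2^d-1}\Big(1-\prod_{i=1}^d\frac{1+\sigma_{ld+i}}2\Big).$$

Hence $|\Pi|\le1$ on $[-1,1]^N$, whereas

$$\sum_j|\partial_j\Pi(0)|=d(1-2^{-d})^{2^d-1}\ge d/e .$$

The eigenvalues of each $M_j$ are nonnegative, so $\det(M_j+I/\kappa)>0$ for $\kappa>0$. Put $S=\operatorname{diag}(\kappa,1,1/\kappa)$. Choose $A$ supported on the intervals $[2j,2j+1]$, $0\le j\le N$, with

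$$W(2j+1,2j)=S(M_j+I/\kappa)S^{-1}.$$

Choose a continuous $\ell\ge0$ supported on the intervals $[2j-1,2j]$, $1\le j\le N$, with integral $\kappa^{-2}$ over each. We let $\kappa\to\infty$.

By Gronwall's inequality, every solution satisfies $x(2j)=(I+\kappa^{-2}\Delta_j)x(2j-1)$ for some matrices with $\|\Delta_j\|\le1+o(1)$. Since $S/\kappa\to e_1e_1^T$ and $S^{-1}/\kappa\to e_3e_3^T$, we obtain, uniformly over solutions,

$$\kappa^{-2}x(T)=\Pi(\sigma)\,e_1e_3^Tx(0)+o(1),\qquad\sigma_j=e_3^T\Delta_je_1 .$$

Thus $V_1(T;D)\le\kappa^2(1+o(1))$.

On the other hand, substitute $y_1(s;\theta D)\ge\theta\|W(s,0)\|$ into (3.1) and take $\Xi=e_1$. This gives

$$y_1(T;\theta D)\ge\frac{\theta^2}{\kappa^2}\sum_{j=1}^N|e_1^TW(T,2j)e_3|\,|e_1^TW(2j,0)e_3|=\theta^2\kappa^2\Big(\sum_j|\partial_j\Pi(0)|+o(1)\Big).$$

Since $\theta^2d/e>1$, the required inequality holds for large $\kappa$. No delayed argument occurs, so rescaling time gives $\|A\|\le1$. □

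Thus Theorem 3 does not hold with $\varepsilon=0$ and a positive constant depending only on $n$, $a$ and the delays.

## 7. Conclusion

For nondecreasing majorants, the scalar equation (3.2) gives bounds no larger than those of (1.1). For $n$ or more coupled copies of the linear part, it determines the worst-case solution norm up to any factor greater than $2n$ in the data. This factor is optimal to within an additive constant of three. For majorants of order greater than one, the scalar stability tests are also necessary for that family. If, in addition, $A$ is bounded and $L$ is convex, they give the exact threshold shift in the original dimension.

Two questions remain open here. One is the exact constant between $2n-3$ and $2n$. The other is whether Theorem 2 holds for $k=1$ with some constant depending only on $n$ and $q$. Proposition 3 uses a linear majorant and does not exclude this.

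**Appendix.** Monotonicity of $L$ cannot be omitted from the comparison theorem. Take $n=1$, $A=0$, $t_0=0$, $\varphi\equiv1$, $F\equiv-1$ and $f=L(|x(t-1)|)$, where $L(\zeta)=30\zeta(1-\zeta)_+$. On $[0,1]$ we have $x=1-t$, and the solution of (1.1) is $Y=1+t$. The next step gives $x(2)=4>3=Y(2)$. The polynomial majorants constructed in [1] are nondecreasing, so they are not affected.

## References

[1] M. A. Pinsky, A new approach to reducing vector delay nonlinear systems: boundedness and stability analysis, arXiv:2410.20674 (2024).

[2] M. A. Pinsky, Bilateral bounds for norms of solutions and boundedness/stability and instability of some nonlinear systems with delays and variable coefficients, arXiv:2408.12750 (2024).

[3] M. A. Pinsky, Estimating the evolution of solution norms in vector delay nonlinear systems: stability and boundedness, arXiv:2601.06324 (2026).

[4] M. A. Pinsky, Bilateral solution bounds and successive estimation of boundedness and stability regions for vector delay nonlinear time-varying systems, arXiv:2601.06330 (2026).

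[5] W. A. Coppel, *Stability and Asymptotic Behavior of Differential Equations*, Heath, 1965.

[6] R. È. Vinograd, A necessary and sufficient criterion, and the precise asymptotics of stability in the first approximation, *Differ. Uravn.* 5 (1969), 800–813.

[7] V. M. Millionshchikov, A proof of the attainability of the central exponents of linear systems, *Sibirsk. Mat. Zh.* 10 (1969), 99–104.

[8] S. Boyd and J. Doyle, Comparison of peak and RMS gains for discrete-time systems, *Systems Control Lett.* 9 (1987), 1–6.

[9] K. Glover, R. F. Curtain and J. R. Partington, Realisation and approximation of linear infinite-dimensional systems with error bounds, *SIAM J. Control Optim.* 26 (1988), 863–898.

[10] Hardy's inequalities with matrix weights, preprint, arXiv:2612.22148 (2026).

[11] H. Bercovici, C. Foias and A. Tannenbaum, The structured singular value for linear input/output operators, *SIAM J. Control Optim.* 34 (1996), 1392–1404.

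[12] A. B. Kurzhanski and I. Vályi, *Ellipsoidal Calculus for Estimation and Control*, Birkhäuser, 1997.

[13] M. Ben-Or and N. Linial, Collective coin flipping, robust voting schemes and minima of Banzhaf values, *Proc. 26th IEEE FOCS* (1985), 408–416.

[14] T. Steinke, S. Vadhan and A. Wan, Pseudorandomness and Fourier-growth bounds for width-3 branching programs, *Theory of Computing* 13 (2017), article 12.
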